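# Brackets and Learning from Mixtures of Private and Public Populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether a record is sensitive often depends on its label: the sick want privacy, while the healthy may not care. Bassily, Moran, and Nandi (2020) modeled this situation and showed that halfspaces in $\mathbb R^d$ can be learned from $\tilde O(d^2)$ examples by a learner that outputs a combination of $d$ halfspaces. They asked for a proper learner. We show that none exists for any $d\ge2$, even with approximate privacy, and that $d$ halfspaces are necessary at high accuracy. We also reduce the sample complexity to a nearly optimal $\tilde O(d)$ and give a polynomial-time learner for the realizable case. Our upper bounds adapt the use of brackets by Haghtalab, Roughgarden, and Shetty (2020) in smoothed online learning. For general classes, we show that randomized brackets characterize the sample complexity under pure privacy up to logarithmic factors, and that a class of VC dimension two is not learnable even under approximate privacy.

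## 1 Introduction

Differentially private learning is possible only for classes of finite Littlestone dimension [ALMM19], which excludes even thresholds on the line. Public data offers a way around this. If the public and private examples have the same distribution, a small public sample yields a finite cover of any VC class, and the learner can choose from the cover privately [BNS13b, ABM19].

But people who waive their privacy may look nothing like those who do not. Bassily, Moran, and Nandi [BMN20] introduced *private-public mixtures* to study this case. They showed that halfspaces are learnable when privacy status is determined by the label. Their learner uses a number of examples quadratic in the dimension and searches a family of size $n^{O(d^2)}$. It is also improper, since the region it labels $0$ is an intersection of $d$ halfspaces. They left the existence of a proper learner as an open question. In this paper we answer it, determine the sample complexity up to a logarithmic factor, and study which other classes can be learned.

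**The Model.** A learner receives $n$ independent labeled examples from an unknown distribution. Examples labeled $1$ are private and examples labeled $0$ are public. The learner must compete with the best hypothesis in a class $\mathcal H$ while being differentially private with respect to the private examples. The two populations may have disjoint supports.

Why should public data help here? Suppose the target is $[\theta,\infty)$. A cover for the public population is of no use, because any threshold to the right of $\theta$ is perfect on that population and may misclassify every private example. Consider instead the ray $(s,\infty)$, where $s$ is the largest public instance. It *contains* the target, so it is correct on the private population wherever that population lies. Its only errors fall on the public population, which the learner can inspect freely.

A pointwise approximation of this kind is the upper half of a *bracket*. Haghtalab, Roughgarden, and Shetty [HRS20] used brackets to control an adaptive adversary. Containment holds for every realization of the data, and the width of a bracket needs to be small only under one reference measure. We let the private population play the adversary and the public population supply the reference measure. The new difficulty is that this measure is unknown, so the brackets must be learned.

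**Our Results and Contributions.** Below, $\alpha$ is the excess error and $\epsilon,\delta$ are the privacy parameters.

- **Proper learning is impossible.** For $d\ge2$, no sample size suffices to learn halfspaces properly, for any finite $\epsilon$, unless $\delta=\Omega(1/n)$. When $\alpha<1/(2d+1)$, the same holds for learners whose positive region is a union of fewer than $d$ halfspaces (Theorem 4.2). This answers the question of [BMN20].

- **The sample complexity is nearly linear.** With pure privacy and a union of $d$ halfspaces as output, $O\big(\frac{d\ln(d/\alpha)}{\alpha\epsilon}\big)$ examples suffice in the realizable case. In the agnostic case, $\tilde O\big(\frac d{\alpha^2}+\frac d{\alpha\epsilon}\big)$ suffice (Corollary 3.7). The bounds of [BMN20], the best we know of, have $d^2$ in place of $d$. Our realizable bound is optimal up to a constant when $\alpha\le 1/d$ (Theorem 3.8). A second learner runs in polynomial time and uses $\tilde O(d^3/(\alpha\epsilon))$ examples (Theorem 3.9).

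- **Brackets are necessary, and VC dimension is not enough.** Under pure privacy, every learner can be converted into a randomized bracket scheme of nearly the same size, and conversely (Theorem 3.4). Under approximate privacy, we exhibit an unlearnable class of VC dimension two (Theorem 4.4).

**Other Related Works.** We use tools from computational geometry, sample compression, and the geometry of Banach spaces. Appendix A describes their origins and other work on learning with public data.

## 2 Preliminaries

**Learning from Mixtures.** We identify a hypothesis with the subset of the instance space $\mathcal X$ that it labels $1$. For a distribution $\mathcal D$ on $\mathcal X\times\{0,1\}$, let $\mathrm{err}(h)$ be the probability that $h$ mislabels a random example. We call $\mathcal D$ *realizable* if some $h\in\mathcal H$ has error zero.

A *privacy model* is a function $\pi:\mathcal X\times\{0,1\}\to[0,1]$. Each example $(x,y)$ is independently marked public with probability $\pi(x,y)$, and private otherwise. Unless we say otherwise, the model is *label-determined*: $\pi(x,0)=1$ and $\pi(x,1)=0$.

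Our main upper bound needs only that $\pi(x,0)\ge\sigma$ for all $x$. We call such a model *$\sigma$-smooth*, because the law of the negative examples then has density at most $1/\sigma$ with respect to the law of the public negative examples. The label-determined model is $1$-smooth.

**Differential Privacy.** Two samples are *adjacent* if they differ at one position, which is private in both. An algorithm $\mathcal A$ is *$(\epsilon,\delta)$-private* if
$$\Pr[\mathcal A(Z)\in E]\le e^\epsilon\Pr[\mathcal A(Z')\in E]+\delta$$
for all adjacent $Z,Z'$ and all events $E$. If the public and private examples arrive as two lists, as in [BMN20], the algorithm first interleaves them at random.

An *agnostic $(\alpha,\beta,\epsilon,\delta)$-learner* is an $(\epsilon,\delta)$-private algorithm that, for every $\mathcal D$, outputs with probability at least $1-\beta$ a hypothesis of error at most $\inf_{h\in\mathcal H}\mathrm{err}(h)+\alpha$. A *realizable* learner needs to be accurate only for realizable $\mathcal D$. A learner is *proper* if its output always belongs to $\mathcal H$. In upper bounds we take $\alpha,\beta\le1/2$ and $\epsilon\le1$.

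We use two standard facts [DR14].

- *Group privacy.* If $Z,Z'$ differ in at most $t$ private positions, then $\Pr[\mathcal A(Z)\in E]\le e^{\epsilon t}\big(\Pr[\mathcal A(Z')\in E]+\delta/\epsilon\big)$.
- *Exponential mechanism.* One can select from $N$ fixed hypotheses with $(\epsilon,0)$-privacy so that, with probability $1-\beta$, the number of mistakes on the sample is within $\frac2\epsilon\ln(N/\beta)$ of the minimum.

**Additional Definitions.** A *halfspace* is a set $\{f<0\}$ or $\{f\le0\}$, where $f$ is an affine function on $\mathbb R^d$, possibly constant. We write $D=d+1$, $\hat x=(1,x)\in\mathbb R^D$, and $a_+=\max(a,0)$. All maps are assumed measurable. Our lower bounds use only finitely supported distributions.

## 3 Sample Complexity Bounds from Brackets

Our learner builds a finite list of candidates from public examples and selects one privately. Section 3.1 identifies the property of $\mathcal H$ that makes this work. Section 3.2 establishes it for halfspaces and related classes. Section 3.3 addresses running time.

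### 3.1 Error Analysis and the Connection to Brackets

For any two sets $c$ and $h$,
$$\mathrm{err}(c)\le\mathrm{err}(h)+\Pr[x\in c\setminus h,\ y=0]+\Pr[x\in h\setminus c].\tag{1}$$
The last term vanishes when $c\supseteq h$. The middle term involves only negative examples, so smoothness lets us bound it using the public population.

It is not enough to find a bracket that is narrow on the public *sample*. The complement of the sample is one, and it does not generalize. We therefore ask that the bracket be described by a few sample points.

**Definition 3.1 (Bracket Scheme).** A *decoder of size $k\ge1$* is a map $\rho:(\mathcal X\cup\{\bot\})^k\times[k]^k\to2^{\mathcal X}$. For $S\subseteq\mathcal X$, let $\rho[S]$ be the family of all sets $\rho(\tau,j)$ with $\tau\in(S\cup\{\bot\})^k$. The decoder is a *bracket scheme* for $\mathcal H$ if, for every $h\in\mathcal H$ and every finite $S\subseteq\mathcal X\setminus h$, some $c\in\rho[S]$ satisfies $h\subseteq c$ and $c\cap S=\emptyset$.

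> **Algorithm 1: Bracket Selection**
>
> 1. Let $P$ be the set of public instances among the first $m$ examples.
> 2. Select a member of $\rho[P]$ by running the exponential mechanism on the other $n-m$ examples.

The list has at most $N=(k(m+1))^k$ members. A compression argument shows that members which are narrow on the sample are narrow on the population.

**Lemma 3.2.** *Fix a decoder of size $k\le m$, a set $h$, and a $\sigma$-smooth privacy model. With probability at least $1-Ne^{-\sigma\gamma(m-k)}$, every $c\in\rho[P]$ that is disjoint from $P\setminus h$ satisfies $\Pr[x\in c\setminus h,\ y=0]\le\gamma$.*

Together with (1), this gives our general upper bound. The proofs for this section are in Appendix B.

**Theorem 3.3 (Learning from Brackets).** *Suppose $\mathcal H$ has a bracket scheme of size $k$, and let $\Lambda=k\ln\frac{ek}{\alpha\sigma}+\ln\frac1\beta$. In every $\sigma$-smooth privacy model, Algorithm 1 is an agnostic $(\alpha,\beta,\epsilon,0)$-learner with*
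$$n=O\left(\frac\Lambda{\alpha\sigma}+\frac\Lambda{\alpha\epsilon}+\frac\Lambda{\alpha^2}\right).$$
*For realizable distributions the last term can be dropped.*

There is a converse once randomization is allowed. A *randomized bracket scheme for $m$ points* is a random decoder $\rho$ with the following property. For every $h\in\mathcal H$ and $S\subseteq\mathcal X\setminus h$ with $|S|\le m$, there is a randomized rule that sees $\rho$ and chooses $c\in\rho[S]$ so that
$$\Pr[c\cap S\ne\emptyset]\le\frac1m\qquad\text{and}\qquad\Pr[x\notin c]\le\frac1m\quad\text{for every }x\in h.$$
Let $k(m)$ be the smallest size of such a scheme, and let $b(\mathcal H)=\sup_{m\ge2}k(m)/\ln m$.

**Theorem 3.4 (Characterization under Pure Privacy).** *Let $\mathcal X$ be finite, and let $n(\mathcal H)\ge1$ be the smallest sample size of a realizable $(\frac18,\frac14,1,0)$-learner. Writing $b=b(\mathcal H)$, we have*
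$$\Omega(b)\le n(\mathcal H)\le O\big(b\ln^2(eb)\big),$$
*with absolute constants. Moreover, in every $\sigma$-smooth model there is an agnostic $(\alpha,\frac14,\epsilon,0)$-learner using $\tilde O\big(\frac b{\alpha\sigma}+\frac b{\alpha\epsilon}+\frac b{\alpha^2}\big)$ examples.*

### 3.2 Hypothesis Classes with Small Bracket Schemes

The halfspace brackets used in [HRS20] come from [BKMS21]. Each combines about $d$ halfspaces, and each of those is determined by about $d$ points. Learning such brackets by uniform convergence costs about $d^2$ examples, as in [BMN20].

We instead run Gaussian elimination on the public points and let the target choose the pivots. With the right pivots, every residual stays on the negative side of the target. The $2D$ pivots then generate a cone that contains the whole sample and avoids the target. This is a primal form of the vertical decomposition of a hyperplane arrangement [ES16, EHKS17].

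**Theorem 3.5 (Halfspaces).** *Halfspaces in $\mathbb R^d$ have a bracket scheme of size $2(d+1)$ in which every decoded set is a union of at most $d$ halfspaces.*

Like bracketing numbers [HRS20], bracket schemes behave well under embeddings and Boolean operations.

**Lemma 3.6.** *If $\mathcal H$ has a bracket scheme of size $k$, then so does $\{\psi^{-1}(h):h\in\mathcal H\}$ for any map $\psi$ into $\mathcal X$. If $\mathcal H_1,\dots,\mathcal H_\ell$ have schemes of sizes $k_1,\dots,k_\ell$, then the classes of sets $\bigcup_ih_i$ and $\bigcap_ih_i$, with $h_i\in\mathcal H_i$, each have a scheme of size $\sum_ik_i$.*

**Corollary 3.7.** *Halfspaces in $\mathbb R^d$ have $(\alpha,\beta,\epsilon,0)$-learners that output a union of at most $d$ halfspaces. With $\Lambda=d\ln(d/\alpha)+\ln(1/\beta)$, their sample sizes are*
$$O\left(\frac\Lambda{\alpha\epsilon}\right)\ \text{(realizable)}\qquad\text{and}\qquad O\left(\frac\Lambda{\alpha\epsilon}+\frac\Lambda{\alpha^2}\right)\ \text{(agnostic)}.$$
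*The same sample sizes, with $d$ replaced by $\binom{d+r}r$ and by $\ell d$, suffice for degree-$r$ polynomial thresholds and for intersections of $\ell$ halfspaces, respectively.*

Agnostic learning needs $\Omega(d/\alpha^2)$ examples even without privacy. The privacy term is also needed, because a halfspace can pick out $\lfloor d/2\rfloor$ points of the moment curve that the public sample says almost nothing about.

**Theorem 3.8 (Lower Bound).** *Let $d\ge2$, $\alpha\le1/100$, and $\delta\le\alpha\epsilon$. Every realizable $(\alpha,\frac14,\epsilon,\delta)$-learner for halfspaces in $\mathbb R^d$, proper or not, has*
$$n\ge\frac{\lfloor d/2\rfloor}{80\,\alpha\epsilon}\ln\frac1{6\alpha}.$$

### 3.3 A Polynomial-Time Learner

Algorithm 1 searches a list of size exponential in $d$. To avoid this, we build an approximate bracket piece by piece. A Forster transform of the public points makes their average margin $\Omega(1/d)$, and computing it uses no private data. A private convex optimization then finds a region that holds an $\Omega(1/d)$ fraction of the remaining public points and few private ones. We label this region $0$ and repeat.

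**Theorem 3.9.** *Halfspaces in $\mathbb R^d$ have a realizable $(\alpha,\frac14,\epsilon,0)$-learner that uses $\tilde O(d^3/(\alpha\epsilon))$ examples and runs in expected time $\mathrm{poly}(d,1/\alpha,1/\epsilon)$ in the real-number model.*

## 4 Impossibility Results

The results of this section hold for every finite $\epsilon$. Each forces $\delta=\Omega(1/n)$, a regime in which an algorithm may publish a private record outright with constant probability. The proofs are in Appendix C.

**Proper Learning.** Place the public population on the vertices of a simplex, and place the private population in $q$ groups outside it. Each group can be cut off by a facet, which requires no private information. We arrange the groups so that a halfspace cutting off *two* of them must be tilted at a scale determined by the private data. Its coefficients then locate that scale. The following lemma, a list version of the interior point lower bound [BNSV15], rules this out.

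**Lemma 4.1.** *Let $\mathcal M$ map $\mathbb N^s$ to lists of at most $L$ real numbers, and suppose it is $(\epsilon,\delta)$-differentially private under changes of one coordinate. For every $\eta>0$ there is an infinite $J\subseteq\mathbb N$ such that, for all $x\in J^s$ with distinct entries and all $u\le v$ in $J$,*
$$\Pr\big[\mathcal M(x)\text{ meets }[u,v]\big]\le s\delta+\eta.$$

**Theorem 4.2 (No Proper Learner).** *Let $2\le q\le d$ and $\alpha<1/(2q+1)$. Suppose a realizable $(\alpha,\beta,\epsilon,\delta)$-learner for halfspaces in $\mathbb R^d$ uses $n$ examples and always outputs a union of fewer than $q$ halfspaces. Then $\delta\ge(1-\beta)/(2n)$. In particular, this holds for every proper learner when $d\ge2$ and $\alpha<1/5$.*

With Corollary 3.7, this shows that proper learning is possible exactly when $d=1$, and that the number $d$ of halfspaces in that corollary cannot be reduced.

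**General VC Classes.** One might hope that approximate privacy makes every VC class learnable. Orders obstruct private learning, but they have small brackets. Lines in projective planes obstruct bracketing [BKMS21], but they have bounded Littlestone dimension and are privately learnable [BLM20].

Paths in an expander of large girth combine the two obstructions. Because a path is ordered, a private learner must behave almost identically on some early set of vertices and some later one. Because the graph expands, no function of the early set correlates with a function of the later one. The learner's output is therefore nearly independent of the path.

The first step uses a finite Hilbert-space form of a concentration inequality of Kalton and Randrianarivony [KR08], for which we include a proof. Write $B<B'$ when $\max B<\min B'$.

**Lemma 4.3.** *Fix $m\ge1$ and $\lambda,\eta>0$, and let $r$ be sufficiently large. Let $f$ map the $m$-subsets of $[r]$ to unit vectors in any real Hilbert space, with $\|f(B)-f(B')\|\le\lambda$ whenever $|B\cap B'|=m-1$. Then some $B<B'$ satisfy $\|f(B)-f(B')\|^2\le m\lambda^2+\eta$.*

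**Theorem 4.4 (VC Dimension Does Not Suffice).** *There is a class of VC dimension two on a countable domain for which every realizable $(\frac18,\beta,\epsilon,\delta)$-learner using $n$ examples, proper or not, has $\delta\ge(1-\beta)^2/(4n)$.*

The proof uses a sequence of finite classes. No such sequence exists in VC dimension one. Finite classes of VC dimension one have sign rank at most three [AMY16], so they have bracket schemes of constant size by Theorem 3.5 and Lemma 3.6.

## 5 Conclusions and Open Problems

Covers transfer information from a public population to a similar private one. Brackets do so when the two populations lie on opposite sides of the target. For halfspaces they give nearly optimal sample complexity, and the resulting improperness is unavoidable.

Three questions remain. First, at constant accuracy our upper and lower bounds differ by a factor of $\ln d$. Second, we do not know whether a polynomial-time learner can use $\tilde O(d)$ examples. Third, we have no characterization under approximate privacy. There, either a bracket scheme or finite Littlestone dimension suffices, while finite VC dimension does not.

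## References

- [ABM19] N. Alon, R. Bassily, S. Moran. Limits of private learning with access to public data. NeurIPS 2019.
- [ALMM19] N. Alon, R. Livni, M. Malliaris, S. Moran. Private PAC learning implies finite Littlestone dimension. STOC 2019.
- [AMY16] N. Alon, S. Moran, A. Yehudayoff. Sign rank versus VC dimension. COLT 2016.
- [BEHW89] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. JACM, 1989.
- [BKMS21] M. Braverman, G. Kol, S. Moran, R. Saxena. Near optimal distributed learning of halfspaces with two parties. COLT 2021; arXiv:1909.03547.
- [BLM20] M. Bun, R. Livni, S. Moran. An equivalence between private classification and online prediction. FOCS 2020.
- [BMN20] R. Bassily, S. Moran, A. Nandi. Learning from mixtures of private and public populations. NeurIPS 2020; arXiv:2008.00331.
- [BNS13a] A. Beimel, K. Nissim, U. Stemmer. Characterizing the sample complexity of private learners. ITCS 2013.
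- [BNS13b] A. Beimel, K. Nissim, U. Stemmer. Private learning and sanitization: pure vs. approximate differential privacy. RANDOM 2013.
- [BNSV15] M. Bun, K. Nissim, U. Stemmer, S. Vadhan. Differentially private release and learning of threshold functions. FOCS 2015.
- [BSR26] M. Blanchard, A. Shetty, A. Rakhlin. Characterizing online and private learnability under distributional constraints via generalized smoothness. arXiv:2602.20585.
- [BST14] R. Bassily, A. Smith, A. Thakurta. Private empirical risk minimization: efficient algorithms and tight error bounds. FOCS 2014.
- [CS15] A. Chernikov, P. Simon. Externally definable sets and dependent pairs II. Trans. AMS, 2015.
- [DKT21] I. Diakonikolas, D. Kane, C. Tzamos. Forster decomposition and learning halfspaces with noise. arXiv:2107.05582.
- [DMY16] O. David, S. Moran, A. Yehudayoff. Supervised learning through the lens of compression. NeurIPS 2016.
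- [DR14] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.
- [DTK23] I. Diakonikolas, C. Tzamos, D. Kane. A strongly polynomial algorithm for approximate Forster transforms and its application to halfspace learning. STOC 2023; arXiv:2212.03008.
- [EHKS17] E. Ezra, S. Har-Peled, H. Kaplan, M. Sharir. Decomposing arrangements of hyperplanes: VC-dimension, combinatorial dimension, and point location. arXiv:1712.02913.
- [ES16] E. Ezra, M. Sharir. The decision tree complexity for $k$-SUM is at most nearly quadratic. arXiv:1607.04336.
- [FX15] V. Feldman, D. Xiao. Sample complexity bounds on differentially private learning via communication complexity. SIAM J. Comput., 2015.
- [HRS20] N. Haghtalab, T. Roughgarden, A. Shetty. Smoothed analysis of online and differentially private learning. NeurIPS 2020.
- [KR08] N. Kalton, N. L. Randrianarivony. The coarse Lipschitz geometry of $\ell_p\oplus\ell_q$. Math. Ann., 2008.
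- [LPS88] A. Lubotzky, R. Phillips, P. Sarnak. Ramanujan graphs. Combinatorica, 1988.
- [LW86] N. Littlestone, M. Warmuth. Relating data compression and learnability. Manuscript, 1986.
- [Mon26] O. Montasser. Agnostic online learning with reliable abstention. arXiv:2611.37947.

## A Additional Related Work

**Private learning.** The privacy results of [HRS20] use ordinary covers and assume that the private data is smooth with respect to a known measure. Blanchard, Shetty, and Rakhlin [BSR26] study private learnability under more general distributional constraints. We place no constraint on the distribution of the positive examples.

The plan of building a finite list from public data and selecting from it privately is taken from [BMN20], as is the use of Helly's theorem. Their list is in effect a family of upper brackets.

**Brackets and compression.** Montasser [Mon26] builds brackets from samples for online learning with abstention. His analysis pays for the VC dimension of the bracket class, which he bounds by $O(d^2\log d)$ for halfspaces.

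Definition 3.1 is a one-sided form of sample compression [LW86], and resembles strong honest definitions in model theory [CS15]. The fact that a prism of the vertical decomposition is defined by only $2d$ hyperplanes was exploited for random sampling in [ES16, EHKS17]. The second step in the proof of Theorem 3.5 is a conic version of the dual Carathéodory theorem of [BKMS21].

Theorem 3.4 combines the arguments behind representation dimension [BNS13a, FX15] with the conversion of learners into compression schemes [DMY16].

**Other tools.** Repeated Forster transforms were used for non-private halfspace learning in [DKT21, DTK23]. The use of Ramsey's theorem in Lemma 4.1 follows [ALMM19].

## B Proofs from Section 3

### B.1 Proof of Lemma 3.2

Put $x_0=\bot$. Every member of $\rho[P]$ has the form $c=\rho((x_{i_1},\dots,x_{i_k}),j)$ with $i_1,\dots,i_k\in\{0,\dots,m\}$. Fix these indices and $j$, and condition on the examples at these positions. This determines $c$.

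Suppose $\Pr[x\in c\setminus h,\ y=0]>\gamma$. At least $m-k$ examples remain. Each is independently public with instance in $c\setminus h$ with probability at least $\sigma\gamma$. So $c$ is disjoint from $P\setminus h$ with probability at most $e^{-\sigma\gamma(m-k)}$. A union bound over the $N$ choices completes the proof. ∎

### B.2 Proof of Theorem 3.3

Adjacent samples give the same list, so privacy follows from the exponential mechanism.

*The list contains a good candidate.* Fix $h\in\mathcal H$ with error within $\alpha/8$ of the infimum, and with error zero in the realizable case. Set $\gamma=\alpha/16$ and $m=\lceil C\Lambda/(\alpha\sigma)\rceil$. Then
$$\ln N\le k\ln\frac{3Ck^2}{\alpha\sigma}+k\ln\frac\Lambda k\le(\ln(3C)+3)\Lambda,\qquad \sigma\gamma(m-k)\ge\frac{(C-1)\Lambda}{16}.$$
For a large constant $C$, Lemma 3.2 therefore fails with probability at most $\beta/4$, and $\ln(4N/\beta)=O(\Lambda)$. The scheme, applied to $h$ and $P\setminus h$, gives $c\in\rho[P]$ that contains $h$ and avoids $P\setminus h$. When Lemma 3.2 holds, (1) gives $\mathrm{err}(c)\le\mathrm{err}(h)+\alpha/8$.

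*Selection.* The other $n'=n-m$ examples are independent of the list. Let $C'$ be a large constant. If $n'\ge C'\Lambda/(\alpha\epsilon)$, then with probability $1-\beta/4$ the selected candidate has empirical error within $\alpha/4$ of that of $c$.

If also $n'\ge C'\Lambda/\alpha^2$, Hoeffding's inequality shows that with probability $1-\beta/4$ every candidate's empirical error is within $\alpha/4$ of its true error. The excess error is then at most $\alpha/8+\alpha/8+\alpha/4+2\cdot\alpha/4=\alpha$.

In the realizable case, use multiplicative Chernoff bounds with $n'\ge C'\Lambda/\alpha$. With probability $1-\beta/4$, the candidate $c$ has empirical error at most $\alpha/4$, and every candidate of true error above $\alpha$ has empirical error above $\alpha/2$. So the selected candidate has error at most $\alpha$. ∎

### B.3 Proof of Theorem 3.4

*From schemes to learners.* Draw $\rho$ from a randomized scheme for $m$ points of size $k\le b\ln m$, and run Algorithm 1. For a suitable $m=O\big(\frac b{\alpha\sigma}\ln^2\frac{eb}{\alpha\sigma}\big)$ with $m\ge272/\alpha$, we have $k\le m/2$ and $\ln N=O(b\ln^2m)$. For this $m$, Lemma 3.2 with $\gamma=\alpha/16$, applied conditionally on $\rho$, fails with probability at most $1/16$.

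Take $h$ as in B.2, and let $c$ be the scheme's choice for $h$ and $P\setminus h$. The expected mass of $h\setminus c$ is at most $1/m$. So, except with probability $1/m+16/(\alpha m)\le1/16$, the set $c$ avoids $P\setminus h$ and this mass is at most $\alpha/16$. By (1), $\mathrm{err}(c)\le\mathrm{err}(h)+\alpha/8$. The selection step of B.2, with $\beta=1/4$ and $b\ln^2m$ in place of $\Lambda$, gives both upper bounds.

*From learners to schemes.* Let $\mathcal A$ be a realizable $(\frac18,\frac14,1,0)$-learner using $n$ examples, and fix $x^*\in\mathcal X$. For $\tau\in(\mathcal X\cup\{\bot\})^n$, form the sample whose $i$th entry is the public example $(\tau_i,0)$ if $\tau_i\ne\bot$, and the private example $(x^*,1)$ otherwise. Let $\Pi_\tau$ be the output distribution of $\mathcal A$ on this sample. For all $\tau$ and $j\le\lceil4e^n\rceil$, draw $\rho_0(\tau,j)\sim\Pi_\tau$ independently.

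Fix $h\in\mathcal H$, a set $S\subseteq\mathcal X\setminus h$, and any distribution on $h\cup S$, labeled by $h$. On some sample in its support, $\mathcal A$ achieves error at most $1/8$ with probability at least $3/4$. Let $\tau\in(S\cup\{\bot\})^n$ record the public entries of that sample. By group privacy, a draw from $\Pi_\tau$ has error at most $1/8$ with probability at least $\frac34e^{-n}$. Hence some $\rho_0(\tau,j)$ does so with probability at least $1-e^{-3}$.

Thus, for every distribution on $h\cup S$, some rule $\rho_0\mapsto(\tau,j)$ with $\tau\in(S\cup\{\bot\})^n$ has expected error at most $1/8+e^{-3}<1/4$. There are finitely many rules. By the minimax theorem, some randomized rule errs at *each* point of $h\cup S$ with probability at most $1/4$.

Take the majority vote of $O(\ln m)$ independent copies of the table and the rule. It errs at each point with probability at most $m^{-2}$, so it is a randomized bracket scheme for $m$ points. Its size is $O(n\ln m)$, which gives $b=O(n)$. ∎

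### B.4 Proof of Theorem 3.5

Reserve one index $j$ for the set $\mathbb R^d$, which handles $S=\emptyset$. Now let $S$ be finite, nonempty, and disjoint from a halfspace $h$. There is $w\in\mathbb R^D$ with
$$\langle w,\hat s\rangle\ge0\ \text{ for }s\in S,\qquad\langle w,\hat x\rangle<0\ \text{ for }x\in h.$$
This is immediate if $h$ is open. If $h$ is closed, move its boundary slightly toward $S$.

*Step 1: a cone determined by $2D$ points.* Define linear functionals $\phi_{2i-1}(z)=z_i$ and $\phi_{2i}(z)=-z_i$ for $i\in[D]$. Given $\tau=(s_1,\dots,s_{2D})$, the decoder builds maps $R_t:\mathbb R^D\to\mathbb R^D$ and vectors $g_t$. Start with $R_0(z)=z$. Let $g_t=R_{t-1}(\hat s_t)$, or $g_t=0$ if $s_t=\bot$. If $\phi_t(g_t)>0$, set
$$R_t(z)=R_{t-1}(z)-\frac{\phi_t(R_{t-1}(z))_+}{\phi_t(g_t)}\,g_t.$$
Otherwise set $R_t=R_{t-1}$.

Knowing $w$, we choose $\tau$ one entry at a time. Among the points $s\in S$ with $\phi_t(R_{t-1}(\hat s))>0$, let $s_t$ minimize
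$$\frac{\langle w,R_{t-1}(\hat s)\rangle}{\phi_t(R_{t-1}(\hat s))}.$$
If there is no such point, let $s_t=\bot$. Two properties hold for all $s\in S$, by induction.

1. *$\langle w,R_t(\hat s)\rangle\ge0$.* If step $t$ changes the residual $z=R_{t-1}(\hat s)$, the new inner product is $\phi_t(z)\big(\frac{\langle w,z\rangle}{\phi_t(z)}-\frac{\langle w,g_t\rangle}{\phi_t(g_t)}\big)$. This is nonnegative by the choice of $s_t$.
2. *The first $i$ coordinates of $R_{2i}(\hat s)$ vanish.* Step $2i-1$ zeroes the $i$th coordinate of every residual in which it is positive, and leaves the other residuals alone. Step $2i$ does the same where it is negative. Earlier coordinates stay zero because $g_t$ is itself a residual or zero.

So $R_{2D}(\hat s)=0$, and every $\hat s$ is a nonnegative combination of $g_1,\dots,g_{2D}$. Let
$$Q=\{v\in\mathbb R^D:\langle v,g_t\rangle\ge0\text{ for all }t\}.$$
This cone depends only on $\tau$. It contains $w$ by the first property. Every $v\in Q$ satisfies $\langle v,\hat s\rangle\ge0$ for all $s\in S$.

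*Step 2: covering $Q$ by cones with $D$ generators.* We claim that for every subspace $V$ of dimension $r$, there is a list of at most $(2D)^r$ many $r$-tuples from $Q\cap V$ such that each $u\in Q\cap V$ is a nonnegative combination of one tuple. The list depends only on the $g_t$ and $V$.

We use induction on $r$. If $Q\cap V=\{0\}$, the zero tuple works. Otherwise fix a nonzero $v\in Q\cap V$.

- Suppose $\langle v,g_t\rangle>0$ for some $t$. Given $u$, let $\lambda\ge0$ be the minimum of $\langle u,g_t\rangle/\langle v,g_t\rangle$ over these $t$. Then $u-\lambda v\in Q\cap V\cap g_t^\perp$ for the minimizing $t$. There are at most $2D$ choices of $t$, and each $V\cap g_t^\perp$ has dimension $r-1$.
- Otherwise $v$ is orthogonal to every $g_t$, so $\pm v\in Q$. Then $u$ is a nonnegative multiple of $v$ or $-v$, plus an element of $Q\cap V\cap v^\perp$. There are two choices of sign.

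In both cases the claim follows from the induction hypothesis.

*Step 3: the bracket.* Apply the claim with $V=\mathbb R^D$, and let $(v_1,\dots,v_D)$ be a tuple that generates $w$. Put $H_i=\{x:\langle v_i,\hat x\rangle<0\}$. Each $H_i$ avoids $S$ because $v_i\in Q$. Together they cover $h$, because $\langle w,\hat x\rangle<0$ forces $\langle v_i,\hat x\rangle<0$ for some $i$.

The $d+2$ convex sets $h,H_1^c,\dots,H_D^c$ thus have empty intersection. By Helly's theorem, so do some $d+1$ of them. These must include $h$, since all the $H_i^c$ contain $S$. So $d$ of the $H_i$ cover $h$, and we let $c$ be their union.

The index $j$ names the tuple and the omitted halfspace. This takes $D(2D)^D+1\le(2D)^{2D}$ values, and unused indices decode to $\mathbb R^d$. ∎

### B.5 Proofs of Lemma 3.6 and Corollary 3.7

For an embedding, apply the scheme to $\psi(S)$, record a preimage in $S$ of each chosen point, and output $\psi^{-1}(c)$. For a union, apply the $i$th scheme to $(h_i,S)$ and output $\bigcup_ic_i$. For an intersection, apply it to $(h_i,S\setminus h_i)$ and output $\bigcap_ic_i$. This avoids $S$ because each point of $S$ lies outside some $h_i$. In the last two cases, concatenate the descriptions.

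The corollary follows from Theorems 3.3 and 3.5 with $\sigma=1$, together with Lemma 3.6. For polynomial thresholds, let $\psi$ list the monomials of degree at most $r$. ∎

### B.6 Proof of Theorem 3.8

Let $k=\lfloor d/2\rfloor$, let $M$ be large, and put $p(t)=(t,t^2,\dots,t^d)$. For $a\in[M]^k$, the inequality $\prod_i(t-a_i)^2\le1/2$ is affine in $p(t)$. It defines a halfspace that contains exactly the points $p(a_i)$ among $p(1),\dots,p(M)$.

Define a realizable distribution $\mathcal D_a$ as follows. With probability $8\alpha$, choose a uniform index $i\in[k]$ and return $(p(a_i),1)$. Otherwise return $(p(t),0)$ with $t$ uniform in $[M]\setminus\{a_1,\dots,a_k\}$.

Let $\mu(g)$ be the fraction of $t\in[M]$ with $p(t)\in g$. If $g$ has error at most $\alpha$, then $p(a_i)\in g$ for at least $7k/8$ indices $i$. Also $\mu(g)\le\alpha/(1-8\alpha)+k/M\le2\alpha$.

Choose $a$ uniformly at random. Run the learner on a sample from $\mathcal D_a$, modified so that $t$ is uniform in all of $[M]$. This changes the law of the sample by at most $nk/M$ in total variation. Let $E_i$ be the event that the output $g$ satisfies $p(a_i)\in g$ and $\mu(g)\le2\alpha$. For some $i$,
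$$\Pr[E_i]\ge\frac78\left(\frac34-\frac{nk}M\right)\ge0.6.$$

By Markov's inequality, with probability at least $0.9$ at most $T=80\alpha n/k$ examples have index $i$. Replace every example of index $i$ by the private example $(p(1),1)$. The new sample is independent of $a_i$, so on it $E_i$ has probability at most $2\alpha$. Group privacy gives
$$0.5\le e^{\epsilon T}(2\alpha+\delta/\epsilon)\le3\alpha e^{\epsilon T},$$
which is the claim. ∎

### B.7 Algorithm and Proof of Theorem 3.9

We use two published results.

**Fact B.1** ([DTK23, Theorem 1.5]). *Given finitely many nonzero vectors in $\mathbb R^D$, a randomized polynomial-time algorithm finds, with high probability, one of the following: an invertible $A$ such that the vectors $Az/\|Az\|$ have second moment matrix at least $I/(2D)$, or a proper subspace $W$ containing more than a $\dim(W)/D$ fraction of the vectors.*

Repeated vectors can be made distinct by scaling. Both outcomes can be checked, so we may repeat until success. Recursing into $W$ gives, in expected polynomial time, a subspace $V$ of dimension $r\ge1$ and an isomorphism $A:V\to\mathbb R^r$. The subspace holds at least an $r/D$ fraction of the vectors, and their normalized images have second moment at least $I/(2r)$.

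**Fact B.2** ([BST14]). *For a sum of $n$ convex $O(1)$-Lipschitz losses on the unit ball of $\mathbb R^r$, one per record, there is a polynomial-time $\epsilon'$-differentially private algorithm whose output has expected total loss within $O(r/\epsilon')$ of the minimum.*

> **Algorithm 2: Private Peeling**
>
> Let $U$ be the multiset of public instances and $T=\lceil4D\ln(100/\alpha)\rceil$. For $t=1,\dots,T$, while $U$ is nonempty:
>
> 1. Compute $V,A,r$ for the vectors $\hat s$, $s\in U$. Write $\bar x=A\hat x/\|A\hat x\|$ if $\hat x\in V$, and $\bar x=0$ otherwise. Let $\mu$ be the mean of $\bar s$ over $s\in U$ with $\hat s\in V$.
> 2. Use Fact B.2 with $\epsilon'=\epsilon/T$ to choose $u$ in the unit ball for the objective
> $$L(u)=\sum_{x\text{ private}}\langle u,\bar x\rangle_++n\Big(\frac1{2r}-\langle u,\mu\rangle\Big)_+.$$
> 3. Draw $\theta$ uniformly from $[0,1]$. Let $K_t=\{x:\langle u,\bar x\rangle>\theta\}$, and remove the points of $K_t$ from $U$.
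>
> Output the complement of $\bigcup_tK_t$.

*Privacy.* The objective is a sum of $n$ convex $2$-Lipschitz losses, and each private example affects one of them. The objects $U,V,A,\mu$ depend only on public data and earlier outputs. Composition over $T$ rounds gives $(\epsilon,0)$-privacy.

*Empirical error.* The sample is finite and realizable. So some $w$ has $\langle w,\hat s\rangle>0$ on public instances and $\langle w,\hat x\rangle\le0$ on private ones. Condition on the history before a round. Let $u^*$ be the unit vector for which $z\mapsto\langle u^*,Az\rangle$ is a positive multiple of $z\mapsto\langle w,z\rangle$ on $V$.

For public $s$ with $\hat s\in V$ we have $0<\langle u^*,\bar s\rangle\le1$. Hence $\langle u^*,\mu\rangle$ is at least the mean of $\langle u^*,\bar s\rangle^2$, which is at least $1/(2r)$. So $L(u^*)=0$, and $\mathbb E L(u)\le\Gamma$ for some $\Gamma=O(DT/\epsilon)$.

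A point $x$ lies in $K_t$ with probability $\langle u,\bar x\rangle_+$ over the choice of $\theta$. So $K_t$ contains at most $\Gamma$ private instances in expectation. Take $n\ge100T\Gamma/\alpha$, which exceeds $4D\Gamma$. The expected fraction of $U$ removed is at least
$$\frac rD\,\mathbb E\langle u,\mu\rangle\ge\frac rD\left(\frac1{2r}-\frac\Gamma n\right)\ge\frac1{4D}.$$
The output therefore makes at most $T\Gamma+ne^{-T/(4D)}\le\alpha n/50$ mistakes in expectation. Its empirical error is at most $\alpha/2$ with probability at least $24/25$.

*Generalization.* Extend $A$ by zero on $V^\perp$. Each $K_t$ is defined by three inequalities of degree at most two:
$$\mathrm{dist}(\hat x,V)^2\le0,\qquad\langle u,A\hat x\rangle>0,\qquad\langle u,A\hat x\rangle^2>\theta^2\|A\hat x\|^2.$$
So the outputs lie in a fixed class of VC dimension $v=O(D^2T\ln T)$ [BEHW89]. By the relative-deviation bound in [BEHW89], $O(\frac v\alpha\ln\frac1\alpha)$ examples ensure, with probability $0.9$, that every member with empirical error at most $\alpha/2$ has true error at most $\alpha$. Both requirements on $n$ are $\tilde O(d^3/(\alpha\epsilon))$. ∎

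## C Proofs from Section 4

### C.1 Proof of Lemma 4.1

Let $\xi=\eta e^{-\epsilon}/s$. When $x_1,\dots,x_s,a,b$ are distinct and $a<b$, let $p(x,a,b)$ be the probability that $\mathcal M(x)$ meets $[a,b)$. Color each $(s+2)$-subset of $\mathbb N$ by the values $\lfloor p(x,a,b)/\xi\rfloor$, listed over all ways of assigning its elements, by rank, to these roles. There are finitely many colors. By Ramsey's theorem, there is an infinite $I\subseteq\mathbb N$ on which tuples $(x,a,b)$ with the same relative order have values of $p$ within $\xi$ of each other. We work inside $I$.

Suppose $[a,b)$ contains no entry of $x$. For any $K$, we can find $x'$ and $K$ disjoint intervals $[a_i,b_i)$ such that each $(x',a_i,b_i)$ has the same relative order as $(x,a,b)$. A list meets at most $L$ of these intervals, so $p(x',a_i,b_i)\le L/K$ for some $i$. As $K$ is arbitrary, $p(x,a,b)\le\xi$.

Suppose $[a,b)$ contains exactly one entry of $x$. Replace that entry by an element of $I$ larger than $b$ and all the entries. Privacy and the previous case give $p(x,a,b)\le e^\epsilon\xi+\delta$.

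Let $J$ consist of the second, fourth, sixth, … elements of $I$. Take $x\in J^s$ with sorted entries $x_{(1)}<\dots<x_{(s)}$, and $u\le v$ in $J$. We can choose $c_0,\dots,c_s\in I$ with
$$c_0<x_{(1)}<c_1<\dots<x_{(s)}<c_s,\qquad c_0<u,\qquad c_s>v.$$
The $s$ intervals $[c_{i-1},c_i)$ cover $[u,v]$, and each contains one entry of $x$. A union bound gives $s(e^\epsilon\xi+\delta)=\eta+s\delta$. ∎

### C.2 Proof of Theorem 4.2

*The points.* Fix affinely independent $p_0,\dots,p_q\in\mathbb R^d$. For $i\in[q]$ and positive integers $a,b$, define $z\in\mathbb R^{q+1}$ by
$$z_j=4^{a(i-j)}\ \ (0\le j<i),\qquad z_i=-1,\qquad z_j=4^{-b(j-i)}\ \ (i<j\le q).$$
Since $z_0\ge4$, the coordinates have positive sum. Let $x_i(a,b)=\sum_jz_jp_j/\sum_jz_j$, and call this a point of *type $i$*. If $f$ is affine and $v_j=f(p_j)$, then $f(x_i(a,b))$ has the sign of $\langle v,z\rangle$.

*The distribution.* Let $A,B$ be sets of $M$ positive integers each, with $\max A<t<\min B$ for some integer $t$. Let $\mathcal D_{A,B}$ be the uniform mixture of $2q+1$ components:

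- for $0\le j\le q$, the public example $(p_j,0)$;
- for $i\in[q]$, the private example $(x_i(a,b),1)$, with $(a,b)$ uniform in $A\times B$.

For the vector $v_j=4^{tj}$,
$$\langle v,z\rangle=4^{ti}\Big(-1+\sum_{j<i}4^{(a-t)(i-j)}+\sum_{j>i}4^{(t-b)(j-i)}\Big)\le4^{ti}\Big(-1+\frac13+\frac13\Big)<0.$$
So $\mathcal D_{A,B}$ is realized by $\{f\le0\}$, for any affine $f$ with $f(p_j)=4^{tj}$.

*An accurate output reveals a scale.* Let $g$ be a union of fewer than $q$ halfspaces with error below $1/(2q+1)$. Then $g$ avoids every $p_j$ and contains a support point of each type. By the pigeonhole principle, one of its halfspaces $H$ contains support points $x_i(a,b)$ and $x_j(a',b')$ with $j<i$.

Let $f$ define $H$, and put $v_l=f(p_l)$. As $H$ avoids the $p_l$, we have $v\ge0$. Also $v\neq0$, since otherwise $H$ would contain all or none of the affine hull of the $p_l$.

The condition $x_i(a,b)\in H$ gives $v_i\ge\sum_{l\ne i}z_lv_l$, where every coefficient on the right is positive. Hence $v_i>0$ and $v_i\ge4^{a(i-j)}v_j$. In the same way, $x_j(a',b')\in H$ gives $v_j>0$ and $v_j\ge4^{-b'(i-j)}v_i$. Therefore
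$$\frac{\log_4(v_i/v_j)}{i-j}\in[a,b']\subseteq[\min A,\max B].\tag{2}$$

*The reduction.* Define $\mathcal M$ on inputs $(a_1,b_1,\dots,a_n,b_n)\in\mathbb N^{2n}$ as follows. For each $l\in[n]$, choose one of the $2q+1$ components uniformly, and form the corresponding example $(p_j,0)$ or $(x_i(a_l,b_l),1)$. Run the learner on this sample. Output the left side of (2) for each of its halfspaces and each pair $j<i$ with $v_i,v_j>0$.

The list has at most $(q+1)^3$ entries. Once the components are fixed, changing one input coordinate changes at most one private example. So $\mathcal M$ is $(\epsilon,\delta)$-differentially private. It does not depend on $A$ or $B$.

Take $J$ from Lemma 4.1, and choose $A$, $t$, and $B$ inside $J$. Draw the $a_l\in A$ and $b_l\in B$ independently and uniformly. The learner then sees $n$ independent examples from $\mathcal D_{A,B}$. By (2), the list meets $[\min A,\max B]$ with probability at least $1-\beta$. The $2n$ inputs are distinct except with probability $n^2/M$. Hence
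$$1-\beta\le2n\delta+\eta+n^2/M.$$
Let $M\to\infty$ and $\eta\to0$. ∎

### C.3 Proof of Lemma 4.3

Suppose there are counterexamples $f_r$ for infinitely many $r$. Pass to a subsequence along which $\langle f_r(B),f_r(B')\rangle$ converges for all $m$-subsets $B,B'$ of $\mathbb N$. The limit is a positive semidefinite kernel with unit diagonal, so it is the Gram matrix of unit vectors $f(B)$ in a Hilbert space. These vectors satisfy the same bound $\lambda$ for neighboring sets. They also satisfy $\|f(B)-f(B')\|^2\ge m\lambda^2+\eta$ whenever $B<B'$.

All limits below are along one fixed nonprincipal ultrafilter on $\mathbb N$. The unit ball is weakly compact, so the iterated weak limit
$$f_\infty=\lim_{t_1}\cdots\lim_{t_m}f(\{t_1<\dots<t_m\})$$
exists. For $t_1<\dots<t_{2m}$ and an $m$-subset $C\subseteq[2m]$, write $t_C=\{t_i:i\in C\}$.

Take limits of $\langle f(t_C),f(t_{C^c})\rangle$ in the order $t_{2m},t_{2m-1},\dots,t_1$. Each limit affects only the last remaining argument of one of the two vectors. The result is thus $\|f_\infty\|^2$, whatever $C$ is. So
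$$\kappa=\lim_{t_1}\cdots\lim_{t_{2m}}\|f(t_C)-f(t_{C^c})\|^2$$
does not depend on $C$. Taking $C=[m]$ gives $\kappa\ge m\lambda^2+\eta$.

Now fix $t_1<\dots<t_{2m}$. For $y\in\{\pm1\}^m$, let $C(y)$ contain $2i-1$ if $y_i=1$ and $2i$ otherwise. Put $F(y)=f(t_{C(y)})$, and note that $C(-y)=C(y)^c$. Expanding $F$ in the Fourier basis gives Enflo's inequality,
$$\mathbb E\|F(y)-F(-y)\|^2=4\sum_{|A|\text{ odd}}\|\hat F(A)\|^2\le4\sum_A|A|\,\|\hat F(A)\|^2=\sum_{i=1}^m\mathbb E\|F(y)-F(y^{\oplus i})\|^2,$$
where $y^{\oplus i}$ is $y$ with its $i$th sign flipped. The right side is at most $m\lambda^2$. Taking limits gives $\kappa\le m\lambda^2$, a contradiction. ∎

### C.4 Proof of Theorem 4.4

*The class.* For every prime $p\equiv1\pmod4$ there are finite $(p+1)$-regular graphs of arbitrarily large girth in which every adjacency eigenvalue but the top one has absolute value at most $2\sqrt p$ [LPS88]. Take $p\ge4r^2$. For each $r\ge2$ we obtain a regular graph $G_r$ with

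- degree at least $r^2$;
- girth greater than $2r$;
- a random-walk operator of norm at most $1/r$ on functions of mean zero.

Let $\mathcal X$ be the disjoint union of the vertex sets $V_r$. Let $\mathcal H$ consist of the vertex sets of paths in $G_r$ with at most $r$ vertices, over all $r$.

If three points lie in a hypothesis, one lies between the other two on that path. By the girth bound, every hypothesis that contains the outer two contains the middle one. So no triple is shattered. Two adjacent vertices are shattered, so the VC dimension is two.

Fix a learner as in the theorem, an integer $m>n$, and $\eta>0$. Put $\theta=n/m$ and $\lambda=2\theta e^\epsilon+2\sqrt{\theta\delta}$. Let $r\ge12$ be large enough for Lemma 4.3. Let $\omega=(\omega_1,\dots,\omega_r)$ be a simple random walk on $G_r$ from a uniform starting vertex.

For an $m$-subset $B\subseteq[r]$, generate a sample as follows. Draw $t_1,\dots,t_n$ from $B$ uniformly without replacement. With probability $1/2$, independently for each $i$, the $i$th example is the private example $(\omega_{t_i},1)$. Otherwise it is a public example $(v,0)$, with $v$ uniform in $V_r$.

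Let $P_{\omega,B}$ be the law of the learner's output, restricted to $V_r$, given $\omega$. It is a probability vector indexed by subsets of $V_r$. It depends on $\omega$ only through $(\omega_t)_{t\in B}$. Square roots and minima below are taken entrywise, and norms are Euclidean.

*Step 1: neighboring sets.* Let $B\setminus B'=\{t\}$. Write $P_{\omega,B}=(1-\theta)R+\theta Q$, where $Q$ is the law given that $t$ is drawn and $R$ is the law given that it is not. The law $R$ depends on $B$ only through $B\cap B'$.

Replacing $t$ by a uniformly random undrawn element of $B\cap B'$ turns the experiment for $Q$ into the experiment for $R$. It changes at most one private example. By privacy, the entries of $(Q-e^\epsilon R)_+$ sum to at most $\delta$.

Let $P'=(1-\theta)R+\theta\min(Q,e^\epsilon R)$. Then $P_{\omega,B}-P'$ is nonnegative with total mass at most $\theta\delta$, so $\|\sqrt{P_{\omega,B}}-\sqrt{P'}\|\le\sqrt{\theta\delta}$. Also $|P'-R|\le\theta e^\epsilon R$, so $\|\sqrt{P'}-\sqrt R\|\le\theta e^\epsilon$. The same bounds hold for $B'$ with the same $R$. Thus
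$$\big\|\sqrt{P_{\omega,B}}-\sqrt{P_{\omega,B'}}\big\|\le\lambda.$$

*Step 2: separated sets.* View $f(B)=\sqrt{P_{\omega,B}}$ as a unit vector in the Hilbert space of vector-valued functions of $\omega$, with squared norm $\mathbb E_\omega\|\cdot\|^2$. Lemma 4.3 gives $B<B'$ such that $F=\sqrt{P_{\omega,B}}$ and $F'=\sqrt{P_{\omega,B'}}$ satisfy
$$\mathbb E\|F-F'\|^2\le m\lambda^2+\eta.$$
The sets $B$ and $B'$ do not depend on $\omega$.

*Step 3: the output forgets the path.* Let $t=\max B$. Then $F$ is a function of $\omega_1,\dots,\omega_t$, and $F'$ is a function of $\omega_{t+1},\dots,\omega_r$. Put
$$\varphi(\omega_t)=\mathbb E[F-\mathbb EF\mid\omega_t],\qquad\psi(\omega_{t+1})=\mathbb E[F'-\mathbb EF'\mid\omega_{t+1}].$$
Both have mean zero and $L_2$ norm at most one. By the Markov property, the spectral bound in each coordinate, and Cauchy–Schwarz,
$$\mathbb E\langle F-\mathbb EF,\ F'-\mathbb EF'\rangle=\mathbb E\langle\varphi(\omega_t),\psi(\omega_{t+1})\rangle\le1/r.$$
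Writing $\mathrm{Var}\,F=\mathbb E\|F-\mathbb EF\|^2$, we get
$$\mathrm{Var}\,F+\mathrm{Var}\,F'\le m\lambda^2+\eta+2/r.$$

From now on, let $B$ denote whichever of the two sets gives the smaller variance, and let $F$ be its vector. Let $\tilde\omega$ be an independent copy of $\omega$, so that $\mathbb E\|F(\omega)-F(\tilde\omega)\|^2=2\,\mathrm{Var}\,F$. Since $d_{\mathrm{TV}}(P,Q)\le\|\sqrt P-\sqrt Q\|$ for any two distributions,
$$\mathbb E\,d_{\mathrm{TV}}(P_{\omega,B},P_{\tilde\omega,B})\le\sqrt{m\lambda^2+\eta+2/r}.\tag{3}$$

*Step 4: an accurate output remembers the path.* Let $E_\omega$ be the family of sets $g\subseteq V_r$ such that $|g|\le|V_r|/3$ and $\omega_t\in g$ for at least two thirds of the times $t\in B$.

With probability at least $1-1/r$ the walk never backtracks, and then it is a path in $\mathcal H$. In that case, consider the realizable distribution that puts half its mass uniformly on $\{\omega_t:t\in B\}$ with label $1$, and half uniformly on the vertices off the path with label $0$. Since $|V_r|\ge r^2$, a sample of $n$ examples from it is within $n^2/m+n/r$ in total variation of the sample that defines $P_{\omega,B}$.

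A hypothesis with error at most $1/8$ contains at least three quarters of the positive points. Its density in $V_r$ is at most $1/4+1/r\le1/3$. So its restriction to $V_r$ lies in $E_\omega$, and
$$\mathbb E\,P_{\omega,B}(E_\omega)\ge1-\beta-\frac{n^2}m-\frac{n+1}r.\tag{4}$$

On the other hand, fix any $g$ of density at most $1/3$. The fraction of times $t\in B$ with $\omega_t\in g$ has mean at most $1/3$. By the spectral bound, its variance is at most $1/m+1/r$. A draw from $P_{\tilde\omega,B}$ is independent of $\omega$, so Chebyshev's inequality gives
$$\mathbb E\,P_{\tilde\omega,B}(E_\omega)\le9\left(\frac1m+\frac1r\right).\tag{5}$$

Combine (3), (4), and (5), and let $r\to\infty$ and then $\eta\to0$. We obtain
$$1-\beta\le\frac{n^2+9}m+\sqrt m\,\lambda=\frac{n^2+9}m+\frac{2ne^\epsilon}{\sqrt m}+2\sqrt{n\delta}.$$
Letting $m\to\infty$ gives $1-\beta\le2\sqrt{n\delta}$, as claimed. ∎
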